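# A threshold theorem for predictive safety filters: Size-independent safety of networks that recover with small inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control barrier functions restore safety once unexpected disturbances have stopped. In a large network they never stop, and overlapping recoveries compete for the same bounded inputs. We consider nonlinear networks on graphs of polynomial growth in which one isolated disturbance can be undone, along any admissible trajectory, by changing the inputs by any fraction $1/a$ of its size. The duration, range and amplification of this maneuver may be as large as $\exp(O(a^\beta))$ with $\beta<1$. For such networks we construct a predictive safety filter, with memory and a variable horizon, that is always feasible and respects hard input constraints. Suppose the disturbance consists of small noise and of faults with rate $p$ and tail exponent $\gamma\in(\beta,1]$. If $p$ is below a threshold, each state constraint is violated with probability $O(p)$ at each time, for every performance controller. Neither the threshold nor the constant depends on the network size. For locally controllable linear networks with bounded constraint sets, the recovery condition with $\beta=\gamma$ is necessary for a uniform bound on the mean violation. For spatially invariant ones, such a bound is achievable exactly when no mode is exponentially unstable.

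## I. INTRODUCTION

Learning-based controllers are increasingly proposed for systems with many interacting parts, such as vehicle platoons and flow networks. Since they rarely guarantee constraint satisfaction, a safety filter is placed between the controller and the plant. Control barrier functions [3] base this filter on an explicit invariant set. Predictive safety filters [2] accept an input if it can be completed to a safe backup plan.

A predictive safety filter has no answer when a disturbance makes its optimization problem infeasible. Wabersich and Zeilinger [1] addressed this with the predictive control barrier function (PCBF). Their scheme first determines slack values for the constraints and then filters the proposed input subject to these slacks. The guarantee concerns a single emergency: from a compact domain, the state converges to the safe set if no further disturbance occurs.

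In a large network, that premise fails. If each of $10^6$ subsystems suffers a fault once in $10^4$ steps, a hundred faults arrive per step. Somewhere they pile up. Because the inputs are bounded, a pile-up takes long to clear, and meanwhile it can spread and meet further faults. We ask when the risk for each subsystem can nevertheless be bounded independently of the network size and the operating time.

### A. Contributions

The main result, Theorem III.4, reduces this question to a property of one disturbance. It applies to nonlinear networks on graphs of polynomial growth in which an isolated disturbance can be undone with arbitrarily small input changes in stretched exponential time (Assumption 2). Under small noise and rare faults with sufficiently light tails, the probability and all moments of each constraint violation are of the order of the fault rate. Faults may be unbounded and adversarially directed. The bounds hold at all times from a feasible initial state, and asymptotically from every initial state.

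The filter keeps the two-step structure of [1] but replaces slack minimization. It splits an input margin, which may be arbitrarily small, among infinitely many recovery speeds. Each fault receives the fastest speed whose share is not overbooked nearby.

For locally controllable linear networks with bounded constraint sets, we prove a converse with the same exponent (Theorem IV.3). For locally controllable networks, we also verify the recovery condition in two cases: nonlinear dynamics with sublinear sensitivity, and spatially invariant linear dynamics without exponentially unstable modes.

The results have limitations. The filter measures the full state, has memory and uses a variable horizon, so it does not define a barrier function of the state alone. The threshold is explicit but very conservative.

### B. Related work

Didier and Zeilinger [4] prove input-to-state stability of the PCBF scheme, which covers small bounded disturbances. Ohnemus et al. [5] develop a distributed PCBF that certifies recovery on a sublevel set of a sum over all agents. Both guarantees hold on a compact domain, which unbounded disturbances eventually leave.

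Linear systems of fixed dimension without exponentially unstable modes can be stabilized globally with bounded inputs [6]. Lowering the gain as the state grows is a classical device for this purpose [7]. Ramponi et al. [8] obtain mean square boundedness with bounded inputs for Lyapunov stable linear systems. For networks, system level synthesis [9] designs disturbance responses that are localized in space and time. Yu and Ho [10] blend several such responses according to the size of the disturbance in order to handle saturation. Our selection rule depends instead on how faults cluster at all scales. We are not aware of an earlier size-independent guarantee for safety filters with hard input bounds under persistent unbounded faults.

Threshold theorems are well known for cellular automata [11], [12]. We borrow from that field the idea of sorting random faults into a hierarchy of increasingly rare clusters [12], [13]. Our fault model is a weighted form of local stochastic noise [14]. It is also known there that recovery from every finite perturbation does not imply stability under persistent noise [15]. The obstacle is that small faults disrupt long recoveries. We remove it by giving each scale its own share of the input.

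### C. Notation and common definitions

The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $[s]_+=\max(0,s)$. The network is a finite graph with node set $\mathcal V$ and distance $d$. For $x=(x^v)_{v\in\mathcal V}$, let $\|x\|=\max_v|x^v|$. The vector $\iota_vq$ equals $q$ at node $v$ and zero elsewhere.

A *site* is a pair $(v,k)\in\mathcal V\times\mathbb N$. The distance between $(v,k)$ and $(v',k')$ is $\max(d(v,v'),|k-k'|)$. Throughout, every graph ball of radius $r$ has at most $\nu(1+r)^D$ nodes, where $\nu\ge1$ and $D\ge 0$. Hence at most
$$b(r):=2\nu(1+r)^{D+1}$$
sites lie within distance $r$ of any site.

## II. PRELIMINARIES

Consider the system
$$x(k+1)=f(x(k),u(k))+w(k+1) \tag{1}$$
with $x^v\in\mathbb R^n$, $u^v\in\mathbb R^m$ and a deterministic initial state. The map $f$ is continuous, and $f^v$ depends only on states and inputs within distance one of $v$. The constraints are
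$$u^v(k)\in\mathbb U_v,\qquad c_v(x(k))\le0,\qquad v\in\mathcal V. \tag{2}$$
Each $\mathbb U_v$ is compact, and the input constraints are hard. Each $c_v$ is real-valued, 1-Lipschitz with respect to $\|\cdot\|$, and depends only on states within distance one of $v$.

A *trajectory* is a sequence $(x_i,u_i)_{i\in\mathbb N}$ with $x_{i+1}=f(x_i,u_i)$. It is *admissible* if all $u_i^v\in\mathbb U_v$.

### A. Predictive safety filter

We start from a standard nominal design with a margin $\Delta\in(0,1]$.

**Assumption 1.** There are non-empty compact sets $\bar{\mathbb U}_v$ such that $|u^v|_{\bar{\mathbb U}_v}\le\Delta$ implies $u^v\in\mathbb U_v$. There is a non-empty closed set $\mathcal S_f$ on which all $c_v\le-\Delta$. For every $x\in\mathcal S_f$, some $u\in\prod_v\bar{\mathbb U}_v$ gives $f(x,u)\in\mathcal S_f$.

Given a proposed input $u_p(k)$, a horizon $N_k$ and nonnegative slacks $\zeta,\xi$, the filter problem is
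$$
\begin{aligned}
\min_{u_{i|k}}\quad&\textstyle\sum_v|u_p^v(k)-u^v_{0|k}|\\
\text{s.t.}\quad&\text{for all }v\in\mathcal V\text{ and }i=0,\dots,N_k-1:\\
&x_{0|k}=x(k),\quad x_{i+1|k}=f(x_{i|k},u_{i|k}),\\
&|u^v_{i|k}|_{\bar{\mathbb U}_v}\le\zeta^v_{i|k},\quad c_v(x_{i|k})\le-\Delta+\xi^v_{i|k},\\
&x_{N_k|k}\in\mathcal S_f.
\end{aligned}\tag{3}
$$
The *nominal filter* has zero slacks and a fixed horizon $N\ge1$. Its feasible set is denoted by $\mathbb X^{\mathrm{PSF}}$.

### B. Persistent faults

Fix a noise level $\delta>0$, a fault scale $\bar w\ge1$ and an exponent $\gamma\in(0,1]$. For $z=(v,k)$, write $w_z=w^v(k)$.

**Definition II.1.** A site $z$ is a *fault* if $|w_z|>\delta$. Its *weight* is $\omega_z=\lceil(|w_z|/\bar w)^\gamma\rceil$, and all other sites have weight zero. A random disturbance has *fault rate* $p\in(0,1)$ and *tail exponent* $\gamma$ if
$$\mathbb P(\omega_z\ge\ell_z\text{ for all }z)\le p^{\sum_z\ell_z} \tag{4}$$
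for every finitely supported family of integers $\ell_z\ge0$ on the sites with $k\ge1$. ◁

For example, let each site be marked independently with probability $p$. An adversary who observes the closed loop may then choose any $|w_z|\le\bar w$ at marked sites and any $|w_z|\le\delta$ elsewhere.

Independent Gaussian noise with covariance $\sigma^2I$ is also covered when $\sigma$ is small and $\delta\le1/2$. Indeed, $\omega_z\ge\ell\ge1$ implies $|w_z|^2>\ell\delta^2$, and $\mathbb E\,e^{|w_z|^2/4\sigma^2}=2^{n/2}$. Thus (4) holds with
$$p=2^{n/2}e^{-\delta^2/4\sigma^2}. \tag{5}$$

## III. PREDICTIVE RECOVERY FROM PERSISTENT FAULTS

A single fixed recovery maneuver cannot serve every fault, since enough overlapping copies exceed any input bound. Section III-A therefore introduces a family of increasingly gentle maneuvers. Section III-B assigns them to the faults, and Section III-C analyzes the closed loop.

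### A. Recovery with small inputs

**Assumption 2.** There are $\kappa,\beta>0$ and a nondecreasing function $T:[1,\infty)\to\{1,2,\dots\}$ with $T(a)\le\exp(\kappa a^\beta)$ such that the following holds. For every $a\ge1$, admissible trajectory $(x,u)$, node $v$ and $|q|\le1$, there is a trajectory $(\tilde x,\tilde u)$ with $\tilde x_0=x_0+\iota_vq$ and
$$\|\tilde u_i-u_i\|\le|q|/a,\qquad\|\tilde x_i-x_i\|\le T(a)|q|\qquad\text{for all }i.$$
It agrees with $(x,u)$ at every node $v'$ and step $i$ with $\max(i,d(v,v'))\ge T(a)$.

The assumption involves one disturbance at one node, and the maneuver may violate the state constraints. Section IV shows how to verify it.

### B. Allocation of the input margin

For $j\in\mathbb N$, set
$$a_j=\frac{4\bar w(j+1)^22^{j/\gamma}}{\Delta},\qquad T_j=T(a_j),\qquad\delta=\frac{\Delta}{2T(1)\,b(T(1))}. \tag{6}$$
Let $F_0$ be the set of faults, and define $F_1\supseteq F_2\supseteq\cdots$ by the following rule.

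> A site $z\in F_j$ belongs to $F_{j+1}$ if the sites of $F_j$ that lie within distance $2T_j$ of $z$ and are not later than $z$ have total weight greater than $2^j$.

The *level* of a fault is the largest $j$ with $z\in F_j$. It depends only on the disturbances up to the time of $z$. It is finite because their total weight is finite.

Put $a(z)=a_j$ for a fault of level $j$, and $a(z)=1$ if $0<|w_z|\le\delta$. The *box* of a site $z=(v,k)$ with $w_z\ne0$ is
$$Q(z)=\{(v',k'):d(v,v')\le T(a(z)),\ k\le k'<k+T(a(z))\}.$$
At time $k$, the slacks are
$$\zeta^v_{i|k}=\sum_z\frac{|w_z|}{a(z)},\qquad\xi^v_{i|k}=\sum_zT(a(z))\,|w_z|. \tag{7}$$
Both sums run over the sites up to time $k$ whose box contains $(v,k+i)$. The horizon $N_k$ is the smallest integer $N_k\ge N$ such that all boxes opened so far lie strictly before time $k+N_k$.

**Algorithm 1** (Predictive safety filter for persistent faults).
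Choose $\bar x\in\mathbb X^{\mathrm{PSF}}$, with $\bar x=x(0)$ if possible, and set $w(0)=x(0)-\bar x$. For $k=0,1,\dots$:

1. Measure $x(k)$. If $k\ge1$, obtain $w(k)$ from (1).
2. Compute the levels of the new faults, the slacks (7) and $N_k$.
3. Solve (3) and apply $u(k)=u_{0|k}$.

### C. Theoretical analysis

We first show that the input margin is never exhausted, whatever the disturbance. We then show that high levels are rare, and finally combine the two facts. Define
$$r_j=2(j+3)T_j,\qquad H_j=\max(b(r_j),a_j).$$

*1) Feasibility and containment.*

**Lemma III.1.** The faults of level $j$ whose boxes contain a given site satisfy $\sum|w_z|\le\bar w2^{j/\gamma}$. Moreover, $\zeta^v_{i|k}\le\Delta$ for all $v,i,k$.

*Proof.* Let $z$ be a latest such fault. All of them lie in $F_j$, within distance $2T_j$ of $z$, and not later than $z$. Since $z\notin F_{j+1}$, their total weight is at most $2^j$. As $1/\gamma\ge1$,
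$$\sum|w_{z'}|\le\bar w\sum\omega_{z'}^{1/\gamma}\le\bar w2^{j/\gamma}.$$
By (6), the faults of all levels contribute at most $\frac\Delta4\sum_j(j+1)^{-2}<\Delta/2$ to $\zeta^v_{i|k}$. The other sites contribute at most $\delta\,b(T(1))\le\Delta/2$. ∎

**Theorem III.2.** Let Assumptions 1 and 2 hold. For every initial state, disturbance sequence and performance controller, Algorithm 1 has the following properties.

1. Problem (3) is always feasible, and $u^v(k)\in\mathbb U_v$.
2. If $(v,k)$ lies in no box of a fault, then $c_v(x(k))\le0$. Otherwise $c_v(x(k))\le H_j^2$, where $j$ is the highest level of such a fault.
3. Every input that the nominal filter accepts at $x(k)$ is accepted. If $w$ vanishes after time $k$, then from time $k+N_k$ on, (3) is the nominal problem and the state lies in $\mathbb X^{\mathrm{PSF}}$.

*Proof.* 1) We use induction on $k$. Take the plan used at time $k-1$, extend it within $\mathcal S_f$ by Assumption 1, and drop its first step. For $k=0$, extend a nominal plan from $\bar x$ instead. This gives a trajectory from $x(k)-w(k)$. It satisfies the input and state constraints of (3) with the sums (7) restricted to sites before time $k$. It lies in $\mathcal S_f$ at step $N_k$, because $N_k\ge N_{k-1}-1$ and $N_0\ge N$.

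For each $z=(v,k)$ with $w_z\ne0$, split $w_z$ into $\lceil|w_z|\rceil$ equal pieces. Apply Assumption 2 with $a=a(z)$ to one piece after another, each time to the trajectory obtained so far. In total, the site $z$ changes each input by at most $|w_z|/a(z)$ and each constraint value by at most $T(a(z))|w_z|$. It changes neither outside $Q(z)$. These are exactly the terms that $z$ adds to (7).

By Lemma III.1, all intermediate trajectories are admissible, so each use of Assumption 2 is justified. The final trajectory starts at $x(k)$ and is unchanged at step $N_k$. It is therefore feasible for (3). A minimizer exists by compactness, and its inputs lie in $\mathbb U_v$ by Lemma III.1.

2) Sites that are not faults contribute at most $\delta T(1)b(T(1))=\Delta/2$ to $\xi^v_{0|k}$. Faults of levels up to $j$ contribute at most
$$\sum_{l\le j}T_l\bar w2^{l/\gamma}\le(j+1)T_ja_j\le H_j^2.$$
The claim follows from the state constraint in (3) at $i=0$.

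3) A nominal plan, extended within $\mathcal S_f$, is feasible for (3). If no box is opened after time $k$, all boxes have expired at time $k+N_k$. The problem is then nominal, and it is feasible by part 1. ∎

*2) High levels are rare.* Suppose that $\beta<\gamma$. Assumption 2 and (6) give
$$\log H_j\le C(j+1)^22^{j\beta/\gamma}, \tag{8}$$
where $C$ depends only on $\nu,D,\kappa,\beta,\gamma,\bar w,\Delta$. Hence
$$\Lambda:=\prod_{j\ge0}(4H_j)^{2^{1-j}}$$
is finite and bounded in terms of the same parameters.

**Lemma III.3.** Let (4) hold with $p\le1/(2\Lambda)$, and let $\Omega$ be the total weight of the sites at time zero. For every site $z=(v,k)$ and every $j$,
$$\mathbb P(z\in F_j)\le4\Lambda\,p^{1-\Omega}\,2^{-2^{j-1}}.$$
If $k>r_j$, the bound holds with $\Omega$ replaced by zero.

The proof is given in Appendix A. The difficulty is that different faults can owe their level to the same neighbors, so their probabilities cannot be multiplied. We count entire clusters instead.

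*3) The threshold theorem.*

**Theorem III.4.** Let Assumptions 1 and 2 hold with $\beta<\gamma\le1$, and let $\delta$ be given by (6). There are positive constants $p_0$, $C'$ and $C_s$, $s\ge0$, that depend only on $\nu,D,\kappa,\beta,\gamma,\bar w,\Delta$ (and $C_s$ on $s$), with the following property.

Let the disturbance have tail exponent $\gamma$ and fault rate $p\le p_0$, and let $x(0)\in\mathbb X^{\mathrm{PSF}}$. Under Algorithm 1, for every performance controller, node $v$, time $k$ and $s>0$,
$$\mathbb P\big(c_v(x(k))>0\big)\le C_0\,p,\qquad\mathbb E\,[c_v(x(k))]_+^s\le C_s\,p. \tag{9}$$
For every $j$, the horizon satisfies
$$\mathbb P\big(N_k>\max(N,T_j)\big)\le C'\,|\mathcal V|\,2^{-2^{j-1}}. \tag{10}$$
For an arbitrary initial state, (9) holds up to additive terms that tend to zero as $k\to\infty$.

*Proof.* Using (8), choose $p_0\le1/(2\Lambda)$ in terms of the listed parameters. If $x(0)\in\mathbb X^{\mathrm{PSF}}$, then $\Omega=0$. A box of level $j$ that contains $(v,k)$ belongs to one of at most $b(T_j)\le H_j$ sites. Part 2 of Theorem III.2 and Lemma III.3 therefore give
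$$\mathbb E\,[c_v(x(k))]_+^s\le4\Lambda p\sum_{j\ge0}H_j^{2s+1}2^{-2^{j-1}}. \tag{11}$$
The same expression with $s=0$ bounds the probability of a violation. By (8), the series converges for every $s$ and is bounded in terms of $s$ and the listed parameters. This proves (9).

If $N_k>\max(N,T_j)$, then for some $l>j$ a fault of level $l$ occurred during the last $T_l$ steps. Since $4\Lambda p\le2$, this has probability at most
$$2|\mathcal V|\sum_{l>j}T_l2^{-2^{l-1}}\le2|\mathcal V|\,2^{-2^{j-1}}\sum_{l\ge0}T_l2^{-2^{l-2}},$$
which proves (10).

Now let $x(0)$ be arbitrary. If $2r_j\le k$, any box of level $j$ containing $(v,k)$ was opened after time $r_j$. The corresponding term in (11) is then unchanged. The other terms are multiplied by $p^{-\Omega}$. They form a tail of a convergent series, which vanishes as $k\to\infty$. ∎

The order $p$ in (9) cannot be improved when a single fault suffices to violate a constraint. For Gaussian noise, (5) makes the bounds exponentially small in $1/\sigma^2$. If $T$ is polynomial, (10) shows that, at each time and with probability at least $1-\epsilon$, the horizon is at most $N$ plus a polynomial in $\log(2|\mathcal V|/\epsilon)$.

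**Remark III.5.** Optimality in (3) is used only to accept safe proposals. All other statements hold for any feasible plan. The proof of Theorem III.2 provides one by editing the previous plan inside the new boxes.

For linear dynamics, these edits can be chosen independently of the trajectory. One may then run the nominal filter on a disturbance-free copy of the system and add the edits to its plan. Outside the boxes of faults, the applied input differs from that of the copy by at most $\Delta/2$.

## IV. DESIGN AND NECESSITY OF THE RECOVERY MANEUVERS

We derive Assumption 2 from a condition that ignores the input bounds.

**Definition IV.1.** The network is *locally controllable* with integer constant $\tau\ge1$ if the following holds. For every trajectory $(x,u)$, node $v$ and $|q|\le1$, there is a trajectory from $x_0+\iota_vq$ whose states and inputs differ from $(x,u)$ by at most $\tau|q|$ at every site. It agrees with $(x,u)$ whenever $\max(i,d(v,v'))\ge\tau$. ◁

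For linear networks, this is the existence of a localized finite impulse response [9]. Lemma B.1 shows that it turns an approximate trajectory with defects of size $\epsilon$ into an exact one, at the cost of changes of size $K\epsilon$, where $K:=\tau b(\tau)$.

### A. Nonlinear networks

**Proposition IV.2.** Let the network be locally controllable, and let $\mu\ge1$ and $0\le\eta<1$. Suppose that any two admissible trajectories with equal inputs, whose initial states differ by $\iota_vq$, satisfy $\|x_i-x_i'\|\le\mu i^\eta|q|$ for $i\ge1$. Then Assumption 2 holds for every $\beta>0$, with
$$T(a)=S+\tau,\qquad S=\lceil(K\mu a)^{1/(1-\eta)}\rceil.$$

*Proof.* Let $\phi_i(s)$ be the state at step $i$ from $x_0+s\,\iota_vq$ under the given inputs. Put $s_i=[1-i/S]_+$ and $y_i=\phi_i(s_i)$. The defects are
$$f(y_{i-1},u_{i-1})-y_i=\phi_i(s_{i-1})-\phi_i(s_i).$$
They vanish for $i>S$ and otherwise have norm at most $\mu S^{\eta-1}|q|\le|q|/(Ka)$. By locality of $f$, they also vanish at distance greater than $S$ from $v$.

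Furthermore, $\|y_i-x_i\|\le\mu S^\eta|q|\le S|q|$, and $y$ agrees with $x$ whenever $\max(i,d(v,v'))\ge S$. Lemma B.1 yields a trajectory within $|q|/a$ of $(y,u)$, which has the required properties. ∎

### B. Linear networks

Let $f(x,u)=Ax+Bu$. Let $\mu\ge1$ bound the sum of the block norms in each block row of $A$ and of $B$. We call the constraints *bounded* with constant $R\ge1$ if $|u^v|\le R$ on $\mathbb U_v$ and $|x^v|\le R(1+[c_v(x)]_+)$ for all $x$ and $v$.

**Theorem IV.3.** Consider a locally controllable linear network with bounded constraints and $x(0)=0$. Fix $\gamma\in(0,1]$, $\delta>0$, $p\in(0,1)$ and $E<\infty$. Suppose that for every disturbance satisfying (4), some controller respects the input constraints and achieves
$$\sup_{v,k}\mathbb E\,[c_v(x(k))]_+\le E.$$
Then Assumption 2 holds with $\beta=\gamma$ and with $\kappa$ depending only on $\nu,D,\tau,\mu,R,\gamma,p,E$.

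*Proof.* Fix $\epsilon\in(0,1]$, a node $v$ and a unit vector $q$, and put $h=2\mu^2R/\epsilon$. Let $w(1)=h\,\iota_vq$ on an event $\mathcal E$ of probability $p^{\lceil h^\gamma\rceil}$, and let the disturbance vanish otherwise. This disturbance satisfies (4).

For the corresponding controller, define $y_0=\iota_vq$ and $y_i=\mathbb E[x(i+1)\mid\mathcal E]/h$ for $i\ge1$. For $i\ge1$, the difference $y_{i+1}-Ay_i$ is the conditional mean of $Bu(i+1)/h$. For $i=0$, it is that of $(ABu(0)+Bu(1))/h$. Hence
$$\|y_{i+1}-Ay_i\|\le\epsilon,\qquad\|y_i\|\le\Gamma(\epsilon):=R\big(1+Ep^{-\lceil h^\gamma\rceil}\big).$$
Lemma B.2 gives maneuvers with $\log T(a)=O(a^\gamma)$. ∎

Theorems III.4 and IV.3 give an equivalence for any family of such networks that has common constants and satisfies Assumption 1 with $0\in\mathcal S_f$. **A uniform bound on the mean violation is achievable for some $\gamma<1$ and $\delta,p>0$ if and only if Assumption 2 holds uniformly for some $\beta<1$.**

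For spatially invariant networks, the condition can be read off the spectrum. Let $\mathcal V=(\mathbb Z/L\mathbb Z)^D$ with $L\ge3$, and let $(Ax)^v=\sum_eA_ex^{v+e}$. Here $e$ ranges over zero and the signed unit vectors, and the real matrices $A_e$ do not depend on $L$. Put $\hat A(\theta)=\sum_eA_e\exp(\mathrm i\,\theta\cdot e)$.

**Corollary IV.4.** Let these networks be locally controllable and satisfy Assumption 1, with constants independent of $L$.

1. If $\hat A(\theta)$ has spectral radius at most one for all $\theta\in\mathbb R^D$, then Assumption 2 holds with $T(a)=O(a^{4n+1})$. Theorem III.4 thus applies for every $\gamma\in(0,1]$, uniformly in $L$.
2. Otherwise, let the constraints be bounded and $L$ be sufficiently large. Under independent Gaussian noise with any $\sigma>0$, every controller that respects the input constraints has $\max_v\mathbb E[c_v(x(k))]_+\to\infty$.

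*Proof.* 1) Fix $v$, a unit vector $q$ and $\epsilon\in(0,1]$. For each of the $L^D$ frequencies $\theta\in\frac{2\pi}{L}\{0,\dots,L-1\}^D$, let $\hat y_i(\theta)$ be the sequence from Lemma B.3 for the matrix $\hat A(\theta)$. Set
$$y_i^{v'}=\operatorname{Re}\,L^{-D}\sum_\theta\exp(\mathrm i\,\theta\cdot(v'-v))\,\hat y_i(\theta).$$
Then $y_0=\iota_vq$, $\|y_{i+1}-Ay_i\|\le\epsilon$ and $\|y_i\|\le C\epsilon^{-4n}$. Lemma B.2 gives the claim.

2) This is the usual obstruction for unstable modes. For large $L$, one of these frequencies has an eigenvalue $\lambda$ with $|\lambda|>1$. Hence there is a nonzero linear functional $\psi$ with $\psi(Ax)=\lambda\psi(x)$.

Let $\mathcal E$ be an event of positive probability determined by $w(1)$, and put $g_k=\mathbb E[|\psi(x(k))|\mid\mathcal E]$. The inputs are bounded and the later noise is independent of $\mathcal E$. Thus $g_{k+1}\ge|\lambda|g_k-C$ for $k\ge1$, with $C$ independent of $\mathcal E$. Since $\psi(w(1))$ is unbounded, we can choose $\mathcal E$ with $g_1>C/(|\lambda|-1)$. Then $g_k\to\infty$, and boundedness of the constraints gives the claim. ∎

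## V. EXAMPLES

### A. Nonlinear flow network

Consider scalar storage levels with
$$f^v(x,u)=x^v+\sum_{v':\,d(v,v')=1}g_{v'v}(x^{v'},x^v)+u^v,\qquad g_{v'v}(s,t)=-g_{vv'}(t,s).$$
Let each flow be nondecreasing in its first argument, with Lipschitz constant at most the reciprocal of the maximal degree. Flows with capacity limits are included.

The map $f(\cdot,0)$ preserves order and total mass, so it is nonexpansive in the $\ell_1$ norm by the Crandall–Tartar lemma [16]. Canceling a perturbation in one step shows local controllability with $\tau=2$. Proposition IV.2 applies with $\mu=1$ and $\eta=0$, and gives $T(a)=O(a)$.

### B. Platoons and undamped structures

For a ring of identical vehicles modeled as integrator chains of any length, the nodes are controllable and all eigenvalues equal one. Part 1 of Corollary IV.4 applies, including with spacing constraints between neighbors.

It also applies to the undamped lattice with positions $y$, velocities $\pi$ and
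$$y^+=y+\pi,\qquad\pi^+=\pi-\alpha\mathcal L(y+\pi)+u,$$
where $\mathcal L$ is the graph Laplacian and $0<\alpha\le1/D$. The symbol has determinant one and trace in $[-2,2]$. A local feedback decouples the nodes into double integrators, which shows local controllability.

### C. Amplifying transport line

On the path $v=1,\dots,L$ with $|x^v|\le1$ and $|u^v|\le1$, let
$$f^1=u^1,\qquad f^v=\Big(\frac v{v-1}\Big)^\eta x^{v-1}+u^v\quad(v\ge2).$$
For every $\eta\ge0$, zero input clears any state in $L$ steps. Each of these networks can therefore recover from any single emergency. For $\eta<1$, Proposition IV.2 applies with $\mu=2$, and (9) holds uniformly in $L$.

For $\eta>1$, the input at node $v$ reduces the ratio $x^v/v^\eta$ of a traveling disturbance by at most $v^{-\eta}$. A single fault of size $1+\sum_{v\ge1}v^{-\eta}$ at the first node thus reaches the last one with size at least $L^\eta$. No controller then bounds the mean violation uniformly in $L$. Global recovery at every size is therefore not sufficient for a size-independent guarantee.

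## VI. CONCLUSION

On graphs of polynomial growth, recovery from one disturbance with small inputs in stretched exponential time implies size-independent safety under rare persistent faults with sufficiently light tails. The filter achieves this by reserving part of the input margin for each scale of fault clusters. For locally controllable linear networks with bounded constraints, the recovery condition is also necessary for a uniform bound on the mean violation, up to the endpoint $\beta=\gamma$. This endpoint, graphs of exponential growth and a memoryless formulation remain open.

## REFERENCES

[1] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2105.10241.

[2] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

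[3] A. D. Ames et al., "Control barrier functions: Theory and applications," *European Control Conf.*, 2019.

[4] A. Didier and M. N. Zeilinger, "Approximate predictive control barrier function for discrete-time systems," arXiv:2411.11610.

[5] J. Ohnemus, A. Didier, A. Aboudonia, A. Carron, and M. N. Zeilinger, "Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems," arXiv:2603.29560.

[6] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[7] A. Megretski, "$L_2$ BIBO output feedback stabilization with saturated control," *IFAC World Congress*, 1996.

[8] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, "Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input," *IEEE Trans. Autom. Control*, vol. 55, 2010.

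[9] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[10] J. Yu and D. Ho, "Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach," *American Control Conf.*, 2020.

[11] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, Dekker, 1980.

[12] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001.

[13] B. Durand, A. Romashchenko, and A. Shen, "Fixed-point tile sets and their applications," *J. Comput. Syst. Sci.*, vol. 78, 2012.

[14] D. Gottesman, "Fault-tolerant quantum computation with constant overhead," *Quantum Inf. Comput.*, vol. 14, 2014.

[15] P. Gács and I. Törmä, "Stable multi-level monotonic eroders," *Theory Comput. Syst.*, vol. 66, 2022.

[16] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

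[17] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.

## APPENDIX

### A. Proof of Lemma III.3

We use the following count. For real $s>0$ and $H\ge1$, a set with at most $sH$ elements has at most $(4H)^s$ multisets of size at most $s$. Indeed, with $t=1/(2H)$, the generating function of multisets bounds their number by $t^{-s}(1-t)^{-sH}$, and $(1-t)^H\ge1/2$.

Write $J$ for the index in the lemma. For $J=0$, the claim follows from $\mathbb P(z\in F_0)\le p^{1-\Omega}$, which improves to $p$ if $k\ge1$. Let $J\ge1$ and $z\in F_J$.

*The cluster.* Put $W_J=\{z\}$. For $j=J-1,\dots,0$, let $W_j$ consist of the sites of $F_j$ within distance $2T_j$ of $W_{j+1}$. Then $W_J\subseteq\dots\subseteq W_0$. Let $\ell$ be the restriction of $\omega$ to $W_0$, viewed as a multiset, and let $M$ be its size.

Every site of $W_{j+1}$ lies in $F_{j+1}$. The sites of $W_0$ within distance $2T_j$ of it therefore have total weight greater than $2^j$. In particular, $M>2^{J-1}$.

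*Nets.* For $0\le j<J$, choose a maximal subset $Y_j\subseteq W_{j+1}$ with pairwise distances greater than $4T_j$. The balls of radius $2T_j$ around its points are disjoint, so
$$|Y_j|\le M2^{-j}.$$
Every site of $W_0$ lies within $2(T_0+\dots+T_j)$ of $W_{j+1}$, and hence within $r_j$ of $Y_j$. Thus $W_0$ is contained in a set that is determined by $Y_j$ and has at most $M2^{-j}H_j$ sites.

*Counting.* Fix $z$, $J$ and $M$. We have $Y_{J-1}=\{z\}$. Given $Y_j$ with $j\ge1$, the count above leaves at most $(4H_j)^{M2^{1-j}}$ possibilities for $Y_{j-1}\subseteq W_0$. Given $Y_0$, it leaves at most $(4H_0)^M$ possibilities for $\ell$. Over all disturbance sequences, at most $\Lambda^M$ multisets $\ell$ can therefore arise. All of them are supported within distance $r_J$ of $z$.

*Probability.* For a fixed $\ell$, the event $\omega\ge\ell$ is empty unless $\ell$ has weight at most $\Omega$ at time zero. By (4), its probability is at most $p^{M-\Omega}$. Since $\Lambda p\le1/2$,
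$$\mathbb P(z\in F_J)\le p^{-\Omega}\sum_{M>2^{J-1}}(\Lambda p)^M\le4\Lambda p^{1-\Omega}2^{-2^{J-1}}.$$
If $k>r_J$, no such $\ell$ reaches time zero, and the factor $p^{-\Omega}$ is absent. ∎

### B. Technical lemmas for Section IV

**Lemma B.1.** Let the network be locally controllable, and let $(y_i,u_i)_{i\in\mathbb N}$ have defects $e_i=f(y_{i-1},u_{i-1})-y_i$, $i\ge1$. Suppose that $\|e_i\|\le\epsilon\le1$ and that $e_i^{v'}=0$ whenever $\max(i,d(v,v'))>S$, for some node $v$ and integer $S$. Then there is a trajectory from $y_0$ whose states and inputs are within $K\epsilon$ of $(y,u)$. It agrees with $(y,u)$ whenever $\max(i,d(v,v'))\ge S+\tau$.

*Proof.* From step $S$ on, the sequence is a trajectory. Proceed backward for $i=S,\dots,1$. At stage $i$, the current tail is a trajectory starting at $y_i$. Apply Definition IV.1 once for each node with $e_i^{v'}\ne0$, so that the tail starts at $y_i+e_i=f(y_{i-1},u_{i-1})$. Then prepend $(y_{i-1},u_{i-1})$.

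The application for $(v',i)$ changes only sites at distance less than $\tau$ from $(v',i)$, each by at most $\tau\epsilon$. Every site is changed at most $b(\tau)$ times. ∎

**Lemma B.2.** Consider a locally controllable linear network and a nonincreasing function $\Gamma:(0,1]\to[1,\infty)$. Suppose that for every $\epsilon\in(0,1]$, node $v$ and unit vector $q$, there is a sequence with
$$y_0=\iota_vq,\qquad\|y_{i+1}-Ay_i\|\le\epsilon,\qquad\|y_i\|\le\Gamma(\epsilon).$$
Then the maneuvers of Assumption 2 exist with $T(a)=S+\tau$, where $\epsilon=1/((1+\mu)Ka)$ and $S=\lceil\Gamma(\epsilon)/\epsilon\rceil$.

*Proof.* By linearity, it suffices to treat the zero trajectory and $|q|=1$. Put
$$\chi_i^{v'}=[1-\max(i,d(v,v'))/S]_+,\qquad\tilde y_i^{v'}=\chi_i^{v'}y_i^{v'}.$$
Then $\tilde y_0=\iota_vq$, and
$$(\tilde y_{i+1}-A\tilde y_i)^{v'}=\chi_{i+1}^{v'}(y_{i+1}-Ay_i)^{v'}+\sum_{v''}(\chi_{i+1}^{v'}-\chi_i^{v''})A_{v'v''}y_i^{v''}.$$
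Only nodes with $d(v',v'')\le1$ contribute to the sum, and for them the two values of $\chi$ differ by at most $1/S$. The defects of $(\tilde y,0)$ are therefore at most $(1+\mu)\epsilon=1/(Ka)$. They also satisfy the support condition of Lemma B.1.

That lemma gives a trajectory with inputs bounded by $1/a$ and states bounded by $\Gamma(\epsilon)+1\le T(a)$. It vanishes whenever $\max(i,d(v,v'))\ge T(a)$. ∎

The last lemma is a quantitative form of null controllability with vanishing energy [17]. Its constant is uniform in the matrix.

**Lemma B.3.** There is $C=C(n,\mu)\ge1$ with the following property. Let $M\in\mathbb C^{n\times n}$ have operator norm $|M|\le\mu$ and spectral radius at most one. For every unit vector $q$ and $\epsilon\in(0,1]$, there is a sequence with $y_0=q$, $|y_{i+1}-My_i|\le\epsilon$ and $|y_i|\le C\epsilon^{-4n}$.

*Proof.* All constants below depend only on $n$ and $\mu$. In Schur form, $M$ is the sum of a diagonal contraction and a strictly triangular matrix of norm at most $\mu+1$. Any product with $n$ strictly triangular factors vanishes, so $|M^i|\le C_1(1+i)^{n-1}$.

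For $t\ge1$, put $G_t=\sum_{i<t}M^i(M^i)^*$ and $P_t=(M^t)^*G_t^{-1}M^t$. Then $G_1=I$ and $\det G_{t+1}=\det G_t\det(I+P_t)$. For every integer $S\ge1$, it follows that
$$\prod_{t=1}^S(1+|P_t|)\le\det G_{S+1}\le C_2(1+S)^{2n^2}.$$
Hence some $t\le S$ satisfies $|P_t|\le C_3S^{-1/2}$.

Let $y_0=q$ and $y_{i+1}=My_i+g_i$, where $g_i=-(M^{t-1-i})^*G_t^{-1}M^tq$ for $i<t$ and $g_i=0$ afterward. Then $y_i=0$ for $i\ge t$, and $\sum_i|g_i|^2=q^*P_tq$. Choosing $S=\lceil C_3^2\epsilon^{-4}\rceil$ gives $|g_i|\le\epsilon$. The bound on the powers of $M$ then yields $|y_i|\le C_1(1+S)^n\le C\epsilon^{-4n}$. ∎
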